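# Observation Windows in LQG Control with Discrete Observations: Stabilisation of Every Controllable and Observable Plant and Exact Convergence Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear quadratic Gaussian (LQG) control when the controller sees its last $K$ observations and remembers nothing else, not even its own actions. The sampled plant is controllable and observable but may be unstable. The noise is nondegenerate, and the cost is a long-run average with positive definite weights.

We prove that a time-invariant nonlinear function of the last $7d$ observations stabilises every such plant of dimension $d$ in mean square. This includes plants that no linear time-invariant window can stabilise.

We then determine the loss of the best window policy for every configuration of the poles of the optimal controller. If its spectral radius is not one, the loss is $e^{-2\kappa K+o(K)}$ with an explicit $\kappa>0$. If the spectral radius is one, the loss is $K^{-2j-1}$ up to logarithmic factors, where $j$ is the highest order of a pole on the unit circle. Time-invariant policies attain these rates, except possibly under an exact resonance among the poles, where we use periodic policies. When a pole lies outside the unit circle, an $\varepsilon$-optimal window policy needs a Lipschitz constant of order at least $\varepsilon^{-1/2}$, however long the window.

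## 1. Introduction

A controller that acts on intermittent noisy measurements must decide what to remember. The optimal choice is the posterior law of the state. A simpler choice is to keep the last $K$ observations. Bayer, Ben Naamia, von Schwerin and Tempone [1] make this choice in the particle method that solves their belief-space maximum principle. They compare it with the LQG benchmark and attribute part of the remaining gap to the truncation. They leave open how large that part is.

Filter stability does not settle the matter. The Kalman filter forgets the distant past when it is told the recent actions. Eliminating the actions gives the optimal controller as a map from observations to inputs, and this map can be unstable. There are even plants for which every linear time-invariant window has infinite cost. We show that nonlinear windows overcome these obstructions, and we compute their loss.

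### 1.1. Literature review

Near optimality of finite windows under filter stability was established by Kara and Yüksel [9]; see also [8, 11]. Those windows contain past actions as well as observations. Controllers with a limited recursive memory are studied in [12, 15]. An observation window has neither resource.

For linear time-invariant laws the basic obstruction is due to Youla, Bongiorno and Lu [18]. A plant admits a stable stabilising controller only if its real unstable poles and zeros satisfy a parity condition, and a linear window is a stable controller. The obstruction can be avoided with a clock, through periodic compensation [10], or by redesigning the hold between samples [7]. Our stabilising law uses no clock and keeps the prescribed hold.

Several ingredients below come from earlier work:

- Quantising a signal so that it can be recovered later goes back to Witsenhausen [17] and to Mitter and Sahai [14].
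- Reading Bode's integral as an information rate is due to Elia [6].
- Our amplitude levels resemble the zooming of Brockett and Liberzon [3].
- We use the symmetry breaking of Cole and Vishkin [5] and the reversible integer rounding of [4].

### 1.2. Our contribution

There are three results, all under Assumption 2.1.

First, $7d$ observations suffice for time-invariant mean-square stabilisation, whatever the coefficients of the plant (Theorem 2.2).

Second, we determine the exponent of convergence to the LQG optimum, with no restriction on the poles of the plant or of the controller (Theorem 2.4). The lower bounds allow arbitrary dependence on time. The matching policies are time-invariant outside a resonant case and periodic within it. For a stable controller the upper bound is ordinary truncation. In the other cases the policy stores its state in the closed loop, by small perturbations that it later reads from the observations.

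Third, if the controller has a pole outside the unit circle, the loss is at least $c/(1+\Lambda^2)$ for all $\Lambda$-Lipschitz window policies (Proposition 2.6). Longer windows therefore cannot close the gap for a regression class with bounded Lipschitz constants.

### 1.3. Organization of the paper

Section 2 sets up the problem and states the results. Section 3 constructs the policies, and Section 4 concludes. Appendix A verifies the constructions, and Appendix B proves the lower bounds.

### 1.4. Notation

The constants $c>0$, $M<\infty$ and $\tau\in(0,1)$ may change from line to line. They never depend on $K$ or on time. We write $\{x\}$ for the fractional part, $\log^+=\max(\log,0)$, and $\log^*$ for the iterated logarithm. Floors act componentwise. A matrix is stable if its spectral radius is less than one. Differential entropy is denoted by $\mathcal H$.

## 2. Partially Observed LQG Control with Observation Windows

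### 2.1. Formulation

Let $t_n=n\Delta$ and consider
$$
dX_t=(A_0X_t+B_0\alpha_t)\,dt+\sigma\,dW_t,\qquad y_n=CX_{t_n}+\beta\xi_n ,
$$
where $X_t\in\mathbb R^d$, the $\xi_n$ are standard Gaussian vectors, and $X_0,W,\xi_0,\xi_1,\dots$ are independent.

The restriction of $\alpha$ to $[t_n,t_{n+1})$ is an element $u_n$ of a fixed closed subspace $\mathcal U\subset L^2([0,\Delta];\mathbb R^{d_\alpha})$. It is a Borel function of $y_0,\dots,y_n$. The whole space gives the controls of [1], and the constant functions give a zero-order hold. The cost is
$$
J=\limsup_{N\to\infty}\frac1N\,\mathbb E\int_0^{t_N}\big(X_t^\top QX_t+\alpha_t^\top R\alpha_t\big)\,dt ,
$$
and its infimum is $J^*$. The sampled state $x_n=X_{t_n}$ satisfies $x_{n+1}=Ax_n+Bu_n+w_n$, with $A=e^{A_0\Delta}$ and independent Gaussian $w_n$.

**Assumption 2.1.** The pair $(A,B)$ is controllable and $(A,C)$ is observable. The matrices $Q$, $R$, $\sigma\sigma^\top$ and $\beta\beta^\top$ are positive definite. The initial state is centred Gaussian with the steady-state prediction covariance.

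This assumption is in force throughout. A *window policy* has the form
$$
u_n=\gamma_n(y_{n-K+1},\dots,y_n),
$$
with Borel maps $\gamma_n$ and $y_n=0$ for $n<0$. Let $J_K$ be the infimum of $J$ over window policies. Let $J_K^{\rm ti}$ be the infimum over those with $\gamma_n$ independent of $n$. Thus $J^*\le J_K\le J_K^{\rm ti}$.

### 2.2. Belief-state reformulation

We recall the standard LQG reduction [2]. Let $L$ and $F$ be the steady-state Kalman and regulator gains, and put $p_n=\mathbb E[x_n\mid y_0,\dots,y_{n-1}]$. Under every policy, $x_n-p_n$ has a fixed Gaussian law, and
$$
p_{n+1}=Ap_n+Bu_n+ALe_n,\qquad y_n=Cp_n+e_n,\qquad p_0=0. \tag{2.1}
$$
The innovations $e_n$ are independent with law $\mathcal N(0,\Sigma)$, $\Sigma\succ0$.

Write $v_n=u_n+F(p_n+Le_n)$ for the deviation from the optimal action. Complete the square, using a suitable equivalent Hilbert norm on $\mathcal U$. The cost of the first $N$ periods becomes
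$$
NJ^*+\sum_{n<N}\mathbb E|v_n|^2-\mathbb E\,x_N^\top Sx_N+O(1),\qquad S\succ0 .
$$
If $J<\infty$, then $\liminf_N\mathbb E|x_N|^2<\infty$. Consequently
$$
\liminf_{N}\frac1N\sum_{n<N}\mathbb E|v_n|^2\ \le\ J-J^*\ \le\ \limsup_{N}\frac1N\sum_{n<N}\mathbb E|v_n|^2 . \tag{2.2}
$$

The matrices $A_c=A-BF$ and $A_f=A(I-LC)$ are stable. With $\bar A=A_c(I-LC)$ and $\bar G=A_cL$, equation (2.1) has three equivalent forms:
$$
p_{n+1}=A_cp_n+\bar Ge_n+Bv_n, \tag{2.3}
$$
$$
p_{n+1}=\bar Ap_n+\bar Gy_n+Bv_n, \tag{2.4}
$$
$$
p_{n+1}=A_fp_n+ALy_n+Bu_n. \tag{2.5}
$$

Setting $v=0$ in (2.4) gives the optimal controller as a linear system from $y$ to $u$. Fix a minimal realisation of it,
$$
z_{n+1}=\Phi z_n+Gy_n,\qquad u_n=Hz_n+Dy_n,\qquad z_n\in\mathbb R^\nu. \tag{2.6}
$$
Its *poles* $\lambda_1,\dots,\lambda_\nu$ are the eigenvalues of $\Phi$, with multiplicity, in order of decreasing modulus. Let $\rho$ be the spectral radius of $\Phi$.

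We have $\bar A+\bar GC=A_c$ and $\bar A+BF(I-LC)=A_f$. The realisation (2.4) is therefore stabilisable and detectable. Hence $\bar A$ and $\Phi$ have the same Jordan blocks in $\{|\lambda|\ge1\}$, and the loop formed by (2.1) and (2.6) is stable.

Extend $(e_n)$ independently to negative times. Denote the stationary solution of this loop by $(p^\circ,z^\circ,y^\circ,u^\circ)$. Along it, $v=0$.

### 2.3. Stabilisation

**Theorem 2.2 (Short windows stabilise).** There is a time-invariant window policy with $K=7d$ and $|\gamma(\mathbf y)|\le M|\mathbf y|$ for which $\sup_n\mathbb E(|x_n|^4+|u_n|^4)<\infty$. In particular $J^{\rm ti}_{7d}<\infty$.

*Proof.* Apply Lemma 3.1 with $\bar a=1$, $\pi=1/2$ and zero input between resets. ∎

**Example 2.3 (Linear windows fail).** Take a zero-order hold, $A=\operatorname{diag}(1/2,3)$, $B=(1,1)^\top$ and $C=(3/5,2/5)$. Under $u_n=\sum_{i<K}k_iy_{n-i}$, the nonzero closed-loop eigenvalues are the zeros of
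$$
(\zeta-\tfrac12)(\zeta-3)-(\zeta-2)\sum_{i<K}k_i\zeta^{-i}.
$$
This function equals $-3/2$ at $\zeta=2$ and tends to $+\infty$ as $\zeta\to+\infty$. So there is an eigenvalue greater than $2$. The process noise excites it, and $J=\infty$ for all $K$ and all gains. The same sign argument shows that the optimal controller has a pole in $[2,\infty)$.

### 2.4. The loss of the best window policy

Put
$$
r_i=\log^+\frac1{|\lambda_i|}\in[0,\infty],\qquad h=\sum_i\log^+|\lambda_i|,\qquad I(s)=\{i:r_i<s\}.
$$
Let $\kappa$ be the supremum of all $s\ge0$ such that
$$
\text{(a)}\quad\sum_{i\in I(s)}r_i\le h,\qquad\qquad\text{(b)}\quad\sum_{i\in I(s)}(s-r_i)\le h. \tag{2.7}
$$
Call the controller *resonant* if $h>0$ and equality holds in (a) for some $s<\kappa$.

**Theorem 2.4 (Convergence exponents).**

(i) If $\rho\ne1$, then $\kappa\in(0,\infty]$ and, with $\log0=-\infty$,
$$
\lim_{K\to\infty}\frac1K\log(J_K-J^*)=-2\kappa .
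$$
The same limit holds for $J_K^{\rm ti}$ if the controller is not resonant. If it is resonant, $J_K^{\rm ti}-J^*$ still decays exponentially.

(ii) If $\rho=1$, let $j$ be the size of the largest Jordan block of $\Phi$ on the unit circle. For all large $K$,
$$
cK^{-2j-1}\le J_K-J^*\le J_K^{\rm ti}-J^*\le MK^{-2j-1}(\log K)^{6j+5}.
$$

In particular $J_K^{\rm ti}\to J^*$ for every plant satisfying Assumption 2.1.

*Proof.* See Section 3.6 for the upper bounds, and Appendices B.1 and B.2 for the lower bounds.

**Remark 2.5 (Interpretation).** The closed loop can store information at rate $h$ almost for free. Condition (a) says that the information to be stored does not arrive faster than this. Condition (b) says that it fits into one window.

A controller whose only pole is $1/2$ has loss $4^{-K+o(K)}$. For the poles $4$ and $1/2$ the formula gives $8^{-K+o(K)}$, so an unstable pole can help.

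For a scalar plant $|\bar A|<1$, so the fixed-noise scalar benchmark of [1] belongs to the case $\rho<1$. Example 2.3 has $\rho>1$. Case (ii) occurs in every continuous family of plants that joins these two regimes.

### 2.5. Lipschitz policies

**Proposition 2.6.** Suppose $\rho>1$. There is $c>0$ such that, for every $K$, every window policy whose maps $\gamma_n$ are $\Lambda$-Lipschitz in the Euclidean norm satisfies
$$
J-J^*\ge \frac{c}{1+\Lambda^2}.
$$

*Proof.* See Appendix B.3.

## 3. Construction of window policies

Each policy has two layers. A *supervisor* occasionally resets the plant. Between resets, a *nominal law* imitates (2.6).

### 3.1. The supervisor

Fix $\bar a\ge1$ and $\pi\in(0,1/2]$. Let $\Gamma>1$ be the constant chosen in Appendix A.1, which depends only on the plant. Writing $y_n^1$ for the first coordinate of $y_n$, define
$$
a_n=\max_{0\le i<d}|y_{n-i}|,\qquad l_n=\min\{k\ge0:a_n\le\bar a\Gamma^k\},\qquad b_n=\mathbf 1\big[\{y_n^1\}<\pi\big].
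$$
An *alarm* occurs at time $n$ if
$$
l_{n-4d}=\dots=l_{n-1}<l_n\qquad\text{or}\qquad b_{n-4d}=\dots=b_{n-1}<b_n. \tag{3.1}
$$

An alarm starts a *reset*. The controller applies zero input for $d$ steps and reconstructs the state from those $d$ observations as if there were no noise. It then steers that estimate to zero in $d$ further steps. A new alarm restarts the procedure. An uninterrupted reset is *completed* at the time $t$ lying $2d$ steps after its alarm, and then
$$
|p_t|\le M\max_{t-2d\le i<t}|e_i|.
$$

Two alarms of the same kind are at least $4d$ apart. So are the first and third of any three alarms. Hence **every alarm is followed by a completion within fewer than $4d$ steps**. The last $7d$ observations determine whether a reset is running and which input it prescribes.

**Lemma 3.1.** Suppose $|u_n|\le\bar a$ whenever no reset is running. Then
$$
\sup_n\mathbb E\big(|p_n|^4+|u_n|^4\big)\le M\bar a^4/\pi .
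$$

*Proof.* See Appendix A.1.

### 3.2. Markers and accurate nominal laws

From now on $K$ is large. The noise gives each time a label $\iota_n=\lfloor2^{K^2}\{y_n^1\}\rfloor$. We use the labels to cut time into blocks.

**Lemma 3.2 (Markers).** Let $g\le K/\log K$ be a power of two. There is a time-invariant rule that decides from $\iota_{n-K_1},\dots,\iota_n$ whether $n$ is a *marker*, where $K_1=O(g\log^*K)=o(K)$. If labels at distance at most $K$ are distinct on $[t-K,n]$, then the markers in $[t,n]$ are at least $g$ apart, and any $2g$ consecutive times in $[t,n]$ contain one.

*Proof.* See Appendix A.2.

Put $K_0=K-7d-K_1=K-o(K)$, with $K_1=0$ if no markers are used. Suppose no reset is running at time $n$, and let $t$ be the last completion. The window reveals the markers in $[n-K_0,n]$. It also reveals whether $n-t\le K_0$, and in that case it reveals $t$.

Take $\bar a=K^2$. Whenever a nominal law is undefined or exceeds $\bar a$ in norm, replace its value by zero.

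Call a time $n$ *bad* if $|e_n|+|p_n^\circ|+|z_n^\circ|>K$, or if $\iota_n$ repeats one of the previous $K$ labels. Given the past, $\{y_n^1\}$ has a density between $c$ and $M$. Hence a time is bad with probability at most $e^{-cK^2}$. Section 3.4 adds one more way of being bad.

A *clean run* is an interval $[t,n]$ such that a reset is completed at $t$, no alarm occurs in $[t,n]$, and no time in $[t-K,n]$ is bad. For $\delta\le1$, a nominal law is *$\delta$-accurate* if on every clean run there is a reference sequence $z$ with $z_t=0$ and
$$
z_{i+1}=\Phi z_i+Gy_i+\epsilon_i,\qquad u_i=Hz_i+Dy_i+\epsilon_i',\qquad|\epsilon_i|,|\epsilon_i'|\le\delta . \tag{3.2}
$$
If (3.2) holds before time $i$, stability of the optimal loop gives
$$
|p_i-p_i^\circ|+|z_i-z_i^\circ|\le M(\delta+K\tau^{i-t}). \tag{3.3}
$$
In particular $|p_i|+|z_i|\le MK$. If (3.2) also holds at time $i$, then $|v_i|$ obeys the bound (3.3). We may therefore verify accuracy by induction along the run, and the cut-off at $\bar a$ never acts there.

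**Proposition 3.3.** Suppose a nominal law is $\delta$-accurate and each time is bad with probability at most $(\delta/K)^{14}$. Combined with the supervisor for $\pi=\delta^2/K^2$, it gives a window policy with $J-J^*\le M\delta^2$.

*Proof.* See Appendix A.3.

### 3.3. Poles inside the unit circle

If $\rho<1$, then $\kappa=\log(1/\rho)$. Run (2.6) from the state zero at time $\max(t,n-K_0)$. The reference sequence is the exact solution with $z_t=0$, and the input error is at most $MK\|\Phi^{K_0}\|$. This law is $e^{-sK}$-accurate for every $s\in(0,\kappa)$ and large $K$.

### 3.4. Poles on the unit circle

Let $\rho=1$. The idea is to transmit the controller's state at the frequency of a pole, where the closed loop is almost free of noise.

Take $g$ of order $K/\log K$, and put
$$
m=\lfloor K/\log^3K\rfloor,\qquad\delta=m^{-j-1/2}\log K .
$$
Appendix A.4 constructs real row vectors $\varphi_i$, zero unless $0<i<m-1$, such that $\psi_i=\varphi_{i-1}-\varphi_i\Phi$ satisfies
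$$
|\varphi_i|\le M,\qquad\sum_i|\varphi_i|^2\ge cm,\qquad|\psi_i|\le Mm^{-j}. \tag{3.4}
$$

The reference sequence follows (2.6) from $z_t=0$, with two changes.

1. At each marker after $t$, the state is rounded to $\delta\mathbb Z^\nu$. A rounded vector of norm at most $K^2$ is described by $O(\log K)$ bits.
2. These bits are sent in consecutive slots of length $m$ following the marker. A slot starting at $n_0$ adds $\epsilon_{n_0+i}=\pm\delta\varphi_i^\top$, with the sign given by its bit. All slots end before the next marker.

If $n-t\le K_0$, the nominal law computes $z_n$ starting from $t$. Otherwise it reads the bits sent after the second most recent marker from the signs of the sums $\sum_i\varphi_iGy_{n_0+i}$, and computes $z_n$ starting from that marker. It applies $Hz_n+Dy_n$.

In this subsection we also call $n$ bad if $\big|\sum_i\psi_iz^\circ_{n-m+i}\big|>m^{1/2-j}(\log K)^{2/3}$.

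**Proposition 3.4.** This law is $M\delta$-accurate. A time is bad with probability at most $\exp(-c(\log K)^{4/3})$.

*Proof.* See Appendix A.4.

### 3.5. Poles outside the unit circle

Let $\rho>1$. The controller now keeps an integer register. Its update is designed so that any wrong guess of an old register value blows up when propagated along the window.

Fix $s\in(0,\kappa)$ and let $I=I(s)$. Then (2.7a) holds, and (2.7b) holds strictly. Put $\ell=|I|$, and let $k$ be the number of poles with $|\lambda_i|\ge1$. Since $ks<h\le k\log\rho$, we have $s<\log\rho$.

Choose real coordinates in which $\Phi$ is block diagonal, with one block for each modulus. Arrange that the first coordinate of $z$ is $\operatorname{Re}(wz)$, where $w\Phi=\lambda_1w$. Let $\Phi_I$ and $\Phi_u$ be the leading blocks of sizes $\ell$ and $k$. Then
$$
|\det\Phi_I|=e^{h-\sum_Ir_i}\ge1,\qquad|\det\Phi_u|=e^h .
$$
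The scale matrix $\Xi=\operatorname{diag}(e^{-K(s-r_i)})_{i\in I}$ commutes with $\Phi_I$.

Take $g$ of order $\sqrt K$ and a prime $E$ of order $e^{K^{2/3}}$. There are two versions of the construction.

- In the *periodic version*, $P=1$ and the phase at time $n$ is $\theta=n\bmod K$.
- In the *time-invariant version*, $P=2K$ and $\theta=(n-t)\bmod K$. This version requires (2.7a) to be strict.

Put $\Pi=\operatorname{diag}(P,1,\dots,1)$. For $g\le g'\le2g$, the matrix $T=\Pi^{-1}\Phi_I^{g'}$ has $|\det T|\ge1$ in both versions. Appendix A.5 gives an injection $[T]:\mathbb Z^\ell\to\mathbb Z^\ell$ with $|[T](q)-Tq|\le e^{Mg}$. For each phase fix matrices $U_\theta\in GL_\ell(\mathbb Z/E\mathbb Z)$ and $\Theta_\theta\in[0,1)^{\ell\times\ell}$, to be chosen later.

**The register.** At each marker the register holds $q\in\mathbb Z^\ell$, and $\Xi q$ represents the first $\ell$ coordinates of the controller's state. Let the next marker come $g'$ steps later, with phase $\theta$. The exact recursion (2.6) would send $q$ to $\Phi_I^{g'}q+\eta$, where $\eta$ is linear in the intervening observations. Instead we proceed as follows.

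1. Compute $q'=[T](q)+\lfloor\Pi^{-1}\eta\rfloor$. Write $q'=Eq^++q^-$ with $q^-\in\{0,\dots,E-1\}^\ell$.
2. Compute $\tilde q^-=\big(U_\theta q^-+\lfloor E\Theta_\theta q^+\rfloor\big)\bmod E$.
3. Set $q_{\rm new}=E\big(\Pi q^++(2\theta\bmod P)\,\mathbf e_1\big)+\tilde q^-$, where $\mathbf e_1$ is the first basis vector.

At the first marker after $t$, omit $[T](q)$ and form $\eta$ from the observations since $t$. For fixed $g'$, $\theta$ and $\eta$ the update is injective, and
$$
|q_{\rm new}-\Phi_I^{g'}q-\eta|\le MKE. \tag{3.5}
$$

**The reference sequence.** The first $k$ coordinates of $z$ are set to those of $\Xi q$ at each marker, and follow (2.6) in between. The other coordinates follow (2.6) exactly from $z_t=0$.

**The nominal law.** If $n-t\le K_0$, compute $z_n$ starting from $t$. Otherwise let $n_0<\dots<n_f$ be the markers in $[n-K_0,n]$. Consider all guesses $(q,\theta)$ at time $n_0$ with $|\Xi q|\le K^2$; in the periodic version $\theta$ is known. Propagate each guess to $n_f$ along the observed data. Accept it if $|\Xi q|\le K^2$ holds there too.

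If exactly one guess is accepted, estimate $z_n$ by running (2.6) from these initial values:

- for the first $k$ coordinates, $\Xi q$ at $n_f$;
- for the other coordinates in $I$, $\Xi q$ at $n_0$;
- for the coordinates outside $I$, zero at $n_0$.

Insert the estimate in $Hz_n+Dy_n$.

**Proposition 3.5.** The matrices $U_\theta,\Theta_\theta$ can be chosen so that this law is $\delta$-accurate with $\delta=e^{-sK+o(K)}$.

*Proof.* See Appendix A.5.

### 3.6. The upper bounds in Theorem 2.4

Apply Proposition 3.3 to each of the three laws. Section 3.3 handles $\rho<1$. For $\rho=1$, Proposition 3.4 gives a loss of at most $Mm^{-2j-1}\log^2K$, which is the claimed bound.

For $\rho>1$, Proposition 3.5 gives periodic policies with loss at most $e^{-2sK+o(K)}$ for every $s<\kappa$. They can be taken time-invariant whenever (2.7a) is strict. This holds for all $s<\kappa$ in the nonresonant case. It holds for all small $s>0$ in every case, since then $\sum_{I(s)}r_i=0<h$. ∎

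## 4. Conclusion

**Summary of contributions.** Under Assumption 2.1, observation windows stabilise every plant and approach the LQG optimum. The poles of the optimal controller determine the exponent of convergence. When one of them lies outside the unit circle, convergence requires policies with unbounded Lipschitz constants.

**Limitations.** We treat linear plants, a fixed sensor and the long-run average cost, whereas [1] works on a finite horizon and also allows nonlinear models and controlled sensing. The bounds for $\rho=1$ differ by a power of $\log K$. In the resonant case we do not determine the exponent for time-invariant policies. Our policies are discontinuous, and the decoder in Section 3.5 uses exhaustive search, so we make no claim of computational efficiency.

**Future directions.** It remains to decide whether a clock improves the exponent at resonance, and whether the optimal exponent can be attained with efficient decoding. For nonlinear plants, one may ask whether Lyapunov exponents of the optimal controller can replace the poles in (2.7).

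## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

**Step 1: a pathwise bound.** Fix $n$. Let $t\le n$ be the last completion, or $t=0$ if there is none. Put
$$
\omega=\bar a+\max_{t-2d\le i\le n}|e_i|,\qquad n'=n-4d .
$$
Then $|p_t|\le M\omega$. There is no alarm in $[t,n']$, since it would produce a later completion. So all inputs on $[t,n']$ are bounded by $\bar a$.

By observability there is $M_0\ge1$, depending only on the plant, such that for $t+d-1\le i\le i'\le\min(i+4d,n')$,
$$
|p_i|\le M_0(a_i+\omega),\qquad a_{i'}\le M_0(a_i+\omega),\qquad a_i\le M_0\omega\ \text{ if }i\le t+5d .
$$
Set $\Gamma=2M_0+1$. Let $k\ge1$ be minimal with $\bar a\Gamma^{k-1}\ge\omega$, so that $\bar a\Gamma^k\le\Gamma^2\omega$.

Suppose $a_{i'}>\bar a\Gamma^k$ for some $i'\in[t+d-1,n']$, and take the first such $i'$. Then $i'>t+5d$. For $i'-4d\le i<i'$, the second inequality gives $a_i>\bar a\Gamma^{k-1}$. Thus $l_i=k<l_{i'}$ for these $i$, and there is an alarm at $i'$. This is a contradiction.

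Hence $|p_i|\le M\omega$ on $[t,n']$. In the remaining steps each input is bounded by $\bar a$ or is linear in observations made since $t$. Therefore $|p_n|+|u_n|\le M\omega$.

**Step 2: moments.** Given the past, any $4d+1$ consecutive times contain an alarm of the second kind with probability at least $c\pi$. So $\mathbb P(n-t+2d\ge i)\le Me^{-c\pi i}$. By Cauchy–Schwarz,
$$
\mathbb E\,\omega^4\le M\bar a^4+M\sum_{i\ge0}\big(\mathbb E|e_{n-i}|^8\big)^{1/2}e^{-c\pi i/2}\le M\bar a^4/\pi .\qquad∎
$$

### A.2. Proof of Lemma 3.2

We use the following result of Cole and Vishkin [5]; see also [13]. Suppose an oriented path has labels in $\{0,\dots,N-1\}$, and neighbours have different labels. Then a translation-invariant rule of radius $O(\log^*N)$ selects a maximal independent set.

First suppose that labels at distance at most $K$ are distinct on all of $\mathbb Z$. Start with every integer marked. Given marks with gaps in $[g',2g']$, apply the cited rule to the path of marked times. The surviving gaps lie in $[2g',6g']$. Bisect those longer than $4g'$ to obtain gaps in $[2g',4g']$.

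This stage adds $O(g'\log^*K)$ to the radius. Summing over $g'=1,2,4,\dots,g/2$ gives radius $O(g\log^*K)$. Delay all marks by this radius to make the rule causal. The rule is local, so the statement on a finite interval follows by extending the labels. ∎

### A.3. Proof of Proposition 3.3

Let $N=\lceil\pi^{-2}\rceil$ and $n\ge4N$. Let $\mathcal G$ be the event that no time in $[n-3N,n]$ is bad and that an alarm occurs in $[n-2N,n-N-5d]$. Then
$$
\mathbb P(\mathcal G^c)\le4N(\delta/K)^{14}+Me^{-c\pi N}\le M(\delta/K)^{10}.
$$
Lemma 3.1 gives $\mathbb E|v_n|^4\le MK^{10}/\delta^2$. By Cauchy–Schwarz, $\mathbb E[|v_n|^2;\mathcal G^c]\le M\delta^4$.

On $\mathcal G$ there is a completion at some time $t\in[n-2N,n-N-d]$. From $t$ up to $n$, each completion leaves $|p|\le MK$. Each nominal stretch is a clean run, and it is followed by a completion within $4d$ steps of its end. Hence $|p_i|+|y_i|+|u_i|\le MK<\bar a$ on $[t,n]$. All alarms in $[n-N,n]$ are therefore of the second kind.

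If the last alarm occurred $i$ steps before $n$, then $|v_n|\le M(\delta+K\tau^i)$. This follows from (3.3), or from the preceding bound if a reset is running. Thus
$$
\mathbb E[|v_n|^2;\mathcal G]\le M\delta^2+MK^2\Big(\tau^N+\sum_{i\le N}\tau^i\,\mathbb P(b_{n-i}=1)\Big)\le M\delta^2+MK^2\pi\le M\delta^2 .
$$
Now use (2.2). ∎

### A.4. Proof of Proposition 3.4

**Step 1: the waveform.** Choose $|\lambda|=1$ and row vectors $w_1,\dots,w_j$ with $w_i\Phi=\lambda w_i+w_{i+1}$, where $w_j\ne0$ and $w_{j+1}=0$. Let $\chi\not\equiv0$ be smooth and supported in $[1/4,3/4]$. Put
$$
f(n)=\lambda^{-n}\chi(n/m),\qquad\nabla f(n)=f(n-1)-\lambda f(n),\qquad\varphi_n=\sum_{i=1}^j(\nabla^{j-i}f)(n)\,w_i .
$$
Then $|\nabla^if|\le Mm^{-i}$, so $\varphi_n=f(n)w_j+O(1/m)$. The sum telescopes to give $\varphi_{n-1}-\varphi_n\Phi=(\nabla^jf)(n)w_1$. Hence the real or the imaginary part of $\varphi$ satisfies (3.4).

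**Step 2: bad times.** The process $z^\circ$ has a bounded spectral density. So $\sum_i\psi_iz^\circ_{n-m+i}$ is a centred Gaussian variable with variance at most $Mm^{1-2j}$. This gives the probability bound.

**Step 3: reading a bit.** Consider a clean run with $n-t>K_0$, and suppose the inputs before $n$ were correct. For a slot starting at $n_0$ that the law reads, summation by parts in (3.2) gives
$$
\sum_i\varphi_iGy_{n_0+i}=\sum_i\psi_iz_{n_0+i}\mp\delta\sum_i|\varphi_i|^2 .
$$
The last term has modulus at least $c\delta m=cm^{1/2-j}\log K$.

Since $n_0-t\ge K/2$, estimate (3.3) gives $|z-z^\circ|\le M\delta$ in the slot. The first sum on the right therefore has modulus at most
$$
m^{1/2-j}(\log K)^{2/3}+M\delta m^{1-j}=o(\delta m).
$$
Every bit is read correctly, so $z_n$ is recovered exactly. This completes the induction. ∎

### A.5. Proof of Proposition 3.5

**Step 1: injective rounding.** We have $\|T\|,\|T^{-1}\|\le e^{Mg}$. Gaussian elimination with complete pivoting factors $T$ into permutations, unit triangular matrices with entries of modulus at most one, and a diagonal matrix. A matrix $\operatorname{diag}(x,1/x)$ is a product of four shears with coefficients polynomial in $x$ and $1/x$.

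Hence $T$ is a product of a bounded number of permutations, shears $q_i\mapsto q_i+xq_{i'}$, and one dilation $q_1\mapsto xq_1$ with $|x|=|\det T|\ge1$. All coefficients are at most $e^{Mg}$ in modulus. In each factor replace the product with $x$ by its floor. Each resulting map is injective on $\mathbb Z^\ell$, and their composition is $[T]$.

**Step 2: guesses with different phases.** This case arises only in the time-invariant version. Let $\partial q_i$ be the difference of the two registers at $n_i$. By the third step of the update, their first coordinates at $n_1$ differ by at least $E$. So $|w\,\partial q_1|\ge E$. By (3.5) and induction,
$$
|w\,\partial q_{i+1}|\ge\rho^{\,n_{i+1}-n_i}|w\,\partial q_i|-MKE\ge\tfrac12\rho^{\,n_{i+1}-n_i}|w\,\partial q_i| .
$$
Here $f=O(\sqrt K)$ and $n_f-n_1=K-o(K)$, so $|w\,\partial q_f|\ge\rho^{K-o(K)}$. Two accepted guesses would satisfy $|w\,\partial q_f|\le MK^2e^{sK}$. This is impossible because $s<\log\rho$.

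**Step 3: differences between guesses with the same phase.** For real $x,x'$,
$$
\lfloor x\rfloor-\lfloor x'\rfloor\in\lfloor x-x'\rfloor+\{0,1\}.
$$
Also, a difference of two elements of $\{0,\dots,E-1\}$ is determined by its residue modulo $E$, up to two choices. The term containing $\eta$ cancels in a difference of registers.

Consequently $\partial q_{i+1}$ is a function of $\partial q_i$, the gap, the matrices $(U_\theta,\Theta_\theta)$, and one of at most $M$ *carry patterns*. The observations enter only through the gaps and the carry patterns.

A *scenario* consists of an initial phase, a sequence of gaps in $[g,2g]$ with sum in $[K_0-4g,K_0]$, and a sequence of carry patterns. There are $e^{O(\sqrt K\log K)}$ scenarios. Given a scenario, propagate each initial difference $\partial q_0\ne0$ with $|\Xi\,\partial q_0|\le2K^2$.

Discard the path if at some stage $\partial q'=0$, or if $\partial q^-$ has a coordinate of modulus at least $E$. By injectivity, neither happens for two distinct actual guesses. Call a remaining path a *survivor* if the first $k$ coordinates of $\partial q_f$ have norm at most $2K^2e^{sK}$. Two distinct accepted guesses with the same phase would give a survivor.

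**Step 4: random choice of the matrices.** Choose all $U_\theta$ and $\Theta_\theta$ independently and uniformly. Within a scenario the phases are distinct, so every stage uses fresh matrices.

If $\partial q^+\ne0$, then $\lfloor E\Theta_\theta\,\partial q^+\rfloor$ is uniform modulo $E$. If $\partial q^+=0$, then $\partial q^-$ is nonzero modulo $E$, and $U_\theta\,\partial q^-$ is uniform on the nonzero vectors.

Write $\partial q^u$ for the first $k$ coordinates of a difference. In both cases, given the earlier stages, $\partial q^u_{i+1}$ takes any given value with probability at most $2E^{-k}$. It also lies within $MKE$ of $\Phi_u^{g'}\partial q_i^u$.

Let $N_i$ be the supremum over $x\in\mathbb Z^k$ of the expected number of paths with $\partial q_i^u=x$. Counting the remaining coordinates gives
$$
N_0\le\exp\Big(K\sum_{k<i\le\ell}(s-r_i)+o(K)\Big).
$$
For each $x$, the number of $x'\in\mathbb Z^k$ with $|\Phi_u^{g'}x'-x|\le MKE$ is at most $(MKE)^ke^{-hg'}$. Indeed, the images under $\Phi_u^{g'}$ of the unit cubes around these points are disjoint and have volume $e^{hg'}$. They lie in a ball of radius $O(KE)$, because $\|\Phi_u^{g'}\|\le E$. Hence
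$$
N_{i+1}\le(MK)^ke^{-hg'}N_i .
$$

Sum over the $e^{ksK+o(K)}$ admissible final values and over all scenarios. The expected number of survivors is at most
$$
\exp\Big(K\Big[\sum_{i\in I}(s-r_i)-h\Big]+o(K)\Big)<1 .
$$
Fix matrices for which there is no survivor. Together with Step 2, this shows that at most one guess is accepted on a clean run.

**Step 5: accuracy.** By (3.5), the jumps in the reference sequence are at most $MKEe^{-sK}$. In a stable block the register errors are summed with geometrically decreasing weights. So at each marker, coordinate $i$ of $\Xi q$ differs from that of $z$ by at most $MKEe^{-K(s-r_i)}$.

Suppose the inputs before $n$ were accurate. Then $|z|\le MK$ by (3.3), so the true register is accepted and hence recovered. The first $k$ coordinates of the estimate are exact.

For $k<i\le\ell$, the error at $n_0$ contracts over $K-o(K)$ steps by the factor $e^{-r_iK+o(K)}$. For $i\notin I$, the initial error is at most $MK$ and $r_i\ge s$. All errors are therefore at most $e^{-sK+o(K)}$. ∎

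## Appendix B. Proofs of the lower bounds

### B.1. The lower bound in Theorem 2.4(i)

Let $s>0$. Suppose that for infinitely many $K$ some window policy has $J-J^*\le e^{-2sK}$. We show that $s$ satisfies (2.7), so that $s\le\kappa$. Write $I=I(s)$, and use coordinates in which $\Phi$ has one block for each modulus.

**Step 1: the entropy of the optimal output.** By (2.3), $y^\circ$ is obtained from $e$ by the filter $\mathsf S(\zeta)=\mathrm{Id}+C(\zeta-A_c)^{-1}\bar G$, and
$$
\det\mathsf S(\zeta)=\frac{\det(\zeta-\bar A)}{\det(\zeta-A_c)} .
$$
By the Kolmogorov–Szegő formula [16], the entropy rate of $y^\circ$ is $\mathcal H(e_0)$ plus the mean of $\log|\det\mathsf S|$ over the unit circle. By Jensen's formula this mean equals $h$. Thus
$$
h_m:=\mathcal H(y_1^\circ,\dots,y_m^\circ)-m\mathcal H(e_0)=mh+o(m). \tag{B.1}
$$
Given the past, every block of $y^\circ$ has a nondegenerate Gaussian law. Since $(\Phi,G)$ is controllable, $z_t^\circ$ is nondegenerate too.

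**Step 2: a window determines an old controller state.** By (2.2) and (2.3), there is an interval of $K^3$ times on which
$$
\|y_n-y_n^\circ\|_{L^2}+\|u_n-u_n^\circ\|_{L^2}\le K^2e^{-sK}.
$$
All times below lie in this interval. Fix $m$, let $K'$ be the least multiple of $m$ with $K'\ge K+\nu$, and put $\mathbf Y_t=(y_t,\dots,y_{t+K'-1})$.

The vector $\mathbf Y_t$ determines $\nu$ consecutive inputs from time $t+K-1$ on. By observability of $(\Phi,H)$, it determines $z^\circ_{t+K-1}$ with $L^2$ error at most $e^{-sK+o(K)}$. Run (2.6) backwards on the blocks in $I$. This gives a function $\hat z_t$ of $\mathbf Y_t$ with
$$
\|\hat z_{t,i}-z^\circ_{t,i}\|_{L^2}\le e^{-K(s-r_i)+o(K)},\qquad i\in I. \tag{B.2}
$$

**Step 3: condition (b).** Let $\mathcal I_t$ be the mutual information between $\mathbf Y_t$ and $(e_i)_{i<t}$. Given its whole past, each observation has entropy $\mathcal H(e_0)$. Split $\mathbf Y_t$ into blocks of length $m$, and bound the entropy of each by that of a Gaussian with the same covariance. As $K\to\infty$,
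$$
0\le\mathcal I_t=\mathcal H(\mathbf Y_t)-K'\mathcal H(e_0)\le\frac{K'}m\big(h_m+o(1)\big). \tag{B.3}
$$
On the other hand, $z_t^\circ$ is a function of $(e_i)_{i<t}$. The Gaussian entropy bound applied to the errors in (B.2) gives
$$
\mathcal I_t\ge K\sum_{i\in I}(s-r_i)-o(K).
$$
Divide by $K$, let $K\to\infty$, and then let $m\to\infty$. By (B.1) this proves (2.7b).

**Step 4: condition (a).** Put $\mathbf V_t=(y_{t-m},\dots,y_{t-1})$. The pair $(\mathbf V_t,\mathbf Y_t)$ consists of $\mathbf Y_{t-m}$ followed by $m$ more observations. Therefore
$$
\mathcal H(\mathbf V_t\mid\mathbf Y_t)\ge m\mathcal H(e_0)+\mathcal I_{t-m}-\mathcal I_t .
$$
Sum over $K^2$ times spaced $m$ apart, and use (B.3). For at least one of these times,
$$
\mathcal H(\mathbf V_t\mid\mathbf Y_t)\ge m\mathcal H(e_0)-o(1). \tag{B.4}
$$

Let $Z_t$ consist of the coordinates of $z_t^\circ$ with $0<r_i<s$. If there are none, (2.7a) is trivial. Otherwise let $\mathbf V_t^\circ$ be the block of $y^\circ$ corresponding to $\mathbf V_t$.

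By (2.6), the linear map $(\mathbf V_t^\circ,Z_{t-m})\mapsto(\mathbf V_t^\circ,Z_t)$ has determinant of modulus $\exp(-m\sum_Ir_i)$. Stationarity gives
$$
\mathcal H(\mathbf V_t^\circ\mid Z_t)=\mathcal H(\mathbf V_t^\circ\mid Z_{t-m})-m\sum_{i\in I}r_i\le m\mathcal H(e_0)+h_m-m\sum_{i\in I}r_i .
$$

In the linear regression of $\mathbf V_t^\circ$ on $Z_t$, replace $\mathbf V_t^\circ$ by $\mathbf V_t$ and $Z_t$ by its estimate from (B.2). The covariance of the residual changes by $o(1)$. The Gaussian entropy bound then gives
$$
\mathcal H(\mathbf V_t\mid\mathbf Y_t)\le\mathcal H(\mathbf V_t^\circ\mid Z_t)+o(1).
$$
Comparing with (B.4) yields $m\sum_Ir_i\le h_m$. Let $m\to\infty$ to obtain (2.7a). ∎

### B.2. The lower bound in Theorem 2.4(ii)

Let $w$ be a left eigenvector of $\bar A$ with eigenvalue of modulus one. Then $w\bar G\ne0$, because $\bar A+\bar GC$ is stable. Choose a real unit vector $\mathbf a$ with $w\bar G\mathbf a\ne0$. Note that $\|\bar A^n\|\le M(1+n)^{j-1}$.

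Fix a window policy and a time, which we rename $0$. Condition on the earlier observations. All of $p,u,v,e$ are then functions of the record $y=(y_0,\dots,y_{2K})$. Let $y'$ be the record obtained by adding $\eta\mathbf a$ to $y_0$, and let $\partial$ denote the resulting change in any quantity. Set
$$
\eta=c_0K^{1/2-j},\qquad\vartheta=c_1\eta/\sqrt K,
$$
with small constants $c_0,c_1>0$.

**Step 1: the deviations must differ.** By (2.4), for $n\ge1$,
$$
\partial p_n=\eta\bar A^{n-1}\bar G\mathbf a+\sum_{i<n}\bar A^{n-1-i}B\,\partial v_i .
$$
If $1\le n\le2K$ and $\sum_{i<n}|\partial v_i|^2\le\vartheta^2$, then for small $c_1$,
$$
c\eta\le|w\,\partial p_n|,\qquad|\partial p_n|\le M\eta K^{j-1}. \tag{B.5}
$$
For $n\ge K$ the two windows coincide, so $\partial u_n=0$. By (2.5), $|\partial p_{2K}|\le M\tau^K|\partial p_K|$. For large $K$ this is incompatible with (B.5) holding at both $K$ and $2K$. Hence, for every record, the stopping time
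$$
n_*=\min\Big\{n:\sum_{i\le n}|\partial v_i|^2>\vartheta^2\Big\}
$$
is less than $2K$.

**Step 2: change of measure.** Let $\mathbb P$ be the law of $y$ under the policy. Let $\mathbb P'$ be the law of $y$ under which $y'$ has law $\mathbb P$. Under both laws, $y_n$ given its past is Gaussian with covariance $\Sigma$. The means differ by $\eta\mathbf a$ at $n=0$, and by $C\,\partial p_n$ afterwards.

By (B.5), the relative entropy of the two laws up to $n_*$ is at most $M\eta^2K^{2j-1}=Mc_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance up to $n_*$ by $1/2$.

**Step 3: conclusion.** Define
$$
\mathcal E_1=\Big\{\sum_{i\le n_*}|v_i(y)|^2>\frac{\vartheta^2}4\Big\},\quad\mathcal E_2=\Big\{\sum_{i\le n_*}|v_i(y')|^2>\frac{\vartheta^2}4\Big\},\quad\mathcal E=\Big\{\sum_{i<2K}|v_i(y)|^2>\frac{\vartheta^2}4\Big\}.
$$
The first two events are determined by time $n_*$. By the triangle inequality they cover all records. Moreover $\mathbb P(\mathcal E_1)\le\mathbb P(\mathcal E)$ and $\mathbb P'(\mathcal E_2)\le\mathbb P(\mathcal E)$. Thus $1\le2\mathbb P(\mathcal E)+1/2$, and
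$$
\sum_{i<2K}\mathbb E|v_i|^2\ge\vartheta^2/16=cK^{-2j}.
$$
This holds on every block of $2K$ times. By (2.2), $J-J^*\ge cK^{-2j-1}$. ∎

### B.3. Proof of Proposition 2.6

We may assume $J<\infty$, so that $\mathbb E|v_n|^2=O(n)$. Choose $w$ and $\mathbf a$ as in Appendix B.2, now for an eigenvalue with $|\lambda|>1$. Fix $t$. A dot denotes the almost everywhere derivative with respect to $y_t$ in direction $\mathbf a$, with all other observations held fixed.

By (2.5), $\dot p_n$ is bounded in $n$. Multiply the differentiated form of (2.4) by $\lambda^{t-n}w$ and sum over $n\ge t$. This gives
$$
w\bar G\mathbf a+\sum_{i\ge0}\lambda^{-i}wB\dot v_{t+i}=0. \tag{B.6}
$$

The density of $(y_0,\dots,y_n)$ is proportional to $\exp(-\frac12\sum_ie_i^\top\Sigma^{-1}e_i)$, and the map $y\mapsto e$ is bi-Lipschitz. Integration by parts is therefore valid, and yields
$$
\mathbb E\dot v_n=\mathbb E\Big[v_n\sum_{i=t}^ne_i^\top\Sigma^{-1}\dot e_i\Big].
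$$
Each $\dot e_i$ depends only on observations before time $i$, so the sum is a martingale. Put $\mathcal J_t=\sum_{i\ge t}\mathbb E|\dot e_i|^2$. Then (B.6) implies
$$
c\le\mathcal J_t^{1/2}\sum_{i\ge0}|\lambda|^{-i}\|v_{t+i}\|_{L^2}. \tag{B.7}
$$

Stability of (2.5) gives $\mathcal J_t\le M\big(1+\sum_n\mathbb E|B\dot u_n|^2\big)$. For fixed $n$, the sum of $|B\dot u_n|^2$ over all $t$ is at most the squared Hilbert–Schmidt norm of the derivative of $B\gamma_n$. That is at most $d\|B\|^2\Lambda^2$. Hence
$$
\limsup_N\frac1N\sum_{t<N}\mathcal J_t\le M(1+\Lambda^2).
$$
Average (B.7) over $t<N/2$ and apply Cauchy–Schwarz:
$$
c\le(1+\Lambda^2)\Big(\frac1N\sum_{n<N}\mathbb E|v_n|^2+o(1)\Big).
$$
The claim follows from (2.2). ∎

## References

[1] C. Bayer, S. Ben Naamia, E. von Schwerin, R. Tempone. A Pontryagin maximum principle on the belief space for continuous-time optimal control with discrete observations. arXiv:2512.24916.

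[2] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[3] R. W. Brockett, D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control* 45 (2000).

[4] A. R. Calderbank, I. Daubechies, W. Sweldens, B.-L. Yeo. Wavelet transforms that map integers to integers. *Appl. Comput. Harmon. Anal.* 5 (1998).

[5] R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70 (1986).

[6] N. Elia. When Bode meets Shannon: control-oriented feedback communication schemes. *IEEE Trans. Automat. Control* 49 (2004).

[7] P. T. Kabamba. Control of linear systems using generalized sampled-data hold functions. *IEEE Trans. Automat. Control* 32 (1987).

[8] A. D. Kara, E. Bayraktar, S. Yüksel. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895.

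[9] A. D. Kara, S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *J. Mach. Learn. Res.* 23 (2022).

[10] P. P. Khargonekar, K. Poolla, A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automat. Control* 30 (1985).

[11] M. Kim. Finite memory belief approximation for optimal control in partially observable Markov decision processes. arXiv:2601.03132.

[12] E. Kutay, A. Eryilmaz, N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414.

[13] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.* 21 (1992).

[14] S. Mitter, A. Sahai. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*, Springer, 1999.

[15] T. Tottori, T. J. Kobayashi. Memory-limited partially observable stochastic control and its mean-field control approach. arXiv:2203.10682.

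[16] N. Wiener, P. Masani. The prediction theory of multivariate stochastic processes, I. *Acta Math.* 98 (1957).

[17] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control* 6 (1968).

[18] D. C. Youla, J. J. Bongiorno, C. N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica* 10 (1974).
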